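# Smooth Model-Free Control of Euler-Lagrange Systems on the Whole Viability Kernel of Convex Time-varying State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article considers fully actuated Euler-Lagrange systems with measured state and unlimited torque. The constraint on position and velocity is any open time-varying set that is convex at each instant and contains the desired trajectory. One smooth, memoryless, model-free feedback is shown to enforce it from every initial time and state from which any controller could. The uncertainty must obey a preassigned growth envelope and modulus of continuity, up to an unknown factor; this admits $L^p$ forces with $p>1$ and white noise. On the set of states that can safely reach the desired trajectory, the design also gives convergence at any prescribed asymptotic rate, with bounded torque for standard manipulators under bounded disturbances. Counterexamples show that convexity cannot be weakened to star-shapedness and that $p=1$ is impossible.

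**Keywords:** Barrier Lyapunov function, Euler-Lagrange system, viability kernel, model-free control

## 1. Introduction

Euler-Lagrange (EL) systems often have to respect limits on position and velocity while their dynamics are unknown. Barrier Lyapunov functions (BLFs) are a common tool for this task (cf. Tee et al., 2009). Sankaranarayanan et al. (2023) proposed an adaptive BLF controller for exponentially shrinking bounds on each position error. It tolerates state-dependent uncertainty and bounded disturbances, and gives uniform ultimate boundedness with a discontinuous torque. Their theorem also mentions velocity bounds, but these do not enter the controller. Gupta et al. (2026) include such bounds, using an upper bound on the inertia and acceleration data. Under both kinds of bound, however, starting inside the constraints is not sufficient for any controller (cf. Section 5.1). The largest possible operating region is the *viability kernel* (Aubin, 1991).

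Model-free constraint enforcement is also the subject of funnel and prescribed performance control (cf. Ilchmann et al., 2002; Bechlioulis and Rovithakis, 2014). Hackl et al. (2013) constrain a scalar error and its derivative, provided the derivative bound exceeds the rate at which the error bound shrinks. Mehdifar et al. (2024) treat coupled time-varying constraints on positions only. Lanza et al. (2026) give model-free barrier functions whose invariant set is a proper subset of a position funnel. Asymptotic tracking in closing funnels is known as well (cf. Lee and Trenn, 2019; Berger et al., 2021). Recent smooth Lyapunov-barrier constructions, in turn, use a known model and start from a valid barrier (cf. Liu and Fitzsimmons, 2025; Quartz et al., 2025).

For a single known initial state, one can plan a safe path and put a narrow funnel around it. That controller must be redesigned whenever the state is displaced from the funnel. To the best of my knowledge, no smooth feedback covering the whole kernel of a general convex time-varying constraint is available. The contributions are as follows:

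- For every open constraint with convex sections that contains the desired trajectory, a smooth convex BLF is constructed whose domain is exactly the viability kernel. Positions and velocities may be coupled, and the boundary may have corners and jump in time.
- One smooth feedback makes this domain invariant for all plants satisfying Assumption 1 below. These include the plants of Sankaranarayanan et al. (2023), also under $L^p$ forces ($p>1$) or white noise.
- On the states that can safely reach the desired trajectory, ultimate boundedness is improved to convergence at any prescribed asymptotic rate. For the constraints of Sankaranarayanan et al. (2023), these are all states inside the bounds.

Several ideas are borrowed. Convex hulls of invariant ellipsoids and conjugate Lyapunov functions come from Hu and Lin (2003) and Goebel et al. (2006), and convex hulls of stored trajectories from Rosolia and Borrelli (2017). Di Nunno et al. (2023) confine a scalar Hölder-driven equation between two bounds by a singular drift. The torque estimate follows the reasoning of asymptotic funnel control. The main new step is a smooth convex hull of infinitely many time-varying barriers that loses no part of the domain.

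Section 2 formulates the problem, Section 3 builds the controller and Section 4 proves the main theorem. Section 5 treats box constraints and sharpness, and Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, and smooth means $C^\infty$. For $S\subset[0,\infty)\times\mathbb R^{2n}$, the *section* at time $t$ is $S_t=\{x:(t,x)\in S\}$. Openness is relative to $[0,\infty)\times\mathbb R^{2n}$.

## 2. System Dynamics and Problem Formulation

The plant is
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=\tau,\qquad q,\tau\in\mathbb R^n, \tag{1}$$
where $M$ is $C^1$, symmetric and positive definite, and $C,G,F$ are continuous. The disturbance $d=\dot D$ is the distributional derivative of a continuous function $D$. Thus (1) means that $P=M\dot q+D$ satisfies
$$\dot P=\tau+(\dot M-C)\dot q-G-F .$$
Under a continuous feedback, this is an ordinary differential equation in $(q,P)$ with a continuous right-hand side. Solutions exist locally, and a maximal solution cannot remain in a compact subset of the domain of the feedback.

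Standard manipulators have the following properties, with unknown positive constants.

**Property 1.** $\underline mI\le M(q)\le\overline mI$.

**Property 2.** $\|C\|\le\overline c\|\dot q\|$, $\|G\|\le\overline g$ and $\|F\|\le\overline f\|\dot q\|$.

**Property 3.** $\dot M-2C$ is skew symmetric.

The desired trajectory $q_d$ is smooth, with $\dot q_d$ and $\ddot q_d$ bounded. Put $e=q-q_d$, $v=\dot e$, $x=(e,v)$ and $B(t)=M(q(t))^{-1}$. The designer fixes a continuous envelope $\chi(t,x)\ge1$ and a nondecreasing modulus $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$.

**Assumption 1 (Uncertainty).** There is an unknown $\theta\ge1$ such that every solution with continuous input satisfies, for all $y\in\mathbb R^n$ and $0<t-s\le1$,
$$y^TB(t)y\ge\frac{\|y\|^2}{\theta\chi(t,x(t))},\qquad \|B(t)\|\le\theta\chi(t,x(t)), \tag{2}$$
$$\Big\|v(t)-v(s)-\int_s^tB\tau\,dr\Big\|\le\theta\,\omega(t-s)\max_{r\in[s,t]}\chi(r,x(r)). \tag{3}$$

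One choice of $\chi$ and $\omega$ covers all standard manipulators.

**Lemma 1.** *Let $\chi=\exp(t+\|x\|)$ and $\omega(h)=1/(1+\log(1/h))$. Assumption 1 holds if Properties 1–3 hold and, for some $c,m\ge0$ and $\alpha\in(0,1]$,*
$$\|D(t)-D(s)\|\le c(1+t)^m(t-s)^\alpha,\qquad 0<t-s\le1. \tag{4}$$

*Proof:* Property 1 gives (2). Fix $s$. Differentiating $B(P-D(s))=\dot q+B(D-D(s))$ and integrating from $s$ to $t$ shows that the vector on the left of (3) equals
$$-B(t)\big(D(t)-D(s)\big)-\int_s^t\Big[B(C\dot q+G+F)+B\dot MB\big(D-D(s)\big)+\ddot q_d\Big]dr.$$
Property 3 gives $\dot M=C+C^T$. The norm of this vector is therefore at most a constant times $(1+t)^m(t-s)^\alpha\max_{[s,t]}(1+\|v\|)^2$. Since $h^\alpha/\omega(h)$ is bounded on $(0,1]$, (3) follows. ∎

**Remark 1.** Condition (4) holds for bounded $d$, and for $d\in L^p$ with $p>1$. It also holds almost surely when $D$ is a Brownian or fractional Brownian motion of any intensity. Indeed, for $\alpha$ below the Hurst index, the Hölder seminorms on the intervals $[i,i+2]$ are identically distributed and integrable, hence $O(i)$ by the Borel–Cantelli lemma.

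**Assumption 2 (Constraints).** The constraint set $\Omega\subset[0,\infty)\times\mathbb R^{2n}$ is open, and every $\Omega_t$ is convex and contains $0$.

For $\gamma\in C^1([t_0,\infty);\mathbb R^n)$ write $x_\gamma=(\gamma,\dot\gamma)$. Call $\gamma$ an *admissible motion from* $(t_0,x_\gamma(t_0))$ if $x_\gamma(t)\in\Omega_t$ for all $t\ge t_0$. The viability kernel $K$ consists of the points from which an admissible motion exists. The *capture set* $K^0\subset K$ consists of those from which some admissible motion vanishes for all large $t$. Outside $K$, every controller violates the constraint, even with full knowledge of the plant.

**Lemma 2.** *Under Assumption 2, $K$ and $K^0$ are open, and their sections are convex and contain $0$. If $\|e\|\le R$ on $\Omega$ and every $\Omega_t$ contains a fixed ball $\{\|x\|<r\}$, then $K^0=K$.*

*Proof:* The zero motion is admissible, and so are convex combinations of admissible motions.

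For openness, let $\gamma$ be admissible from $(t_0,x_0)$ and extend it affinely to the left. For $(t_1,x_1)$ near $(t_0,x_0)$, put $(u_1,u_2)=x_1-x_\gamma(t_1)$. Add to $\gamma$ the function $u_1+(t-t_1)u_2$, multiplied by a fixed smooth cutoff equal to one near $t_0$. This perturbation is $C^1$-small with fixed compact support, so it gives an admissible motion from $(t_1,x_1)$. That motion eventually vanishes if $\gamma$ does.

For the last claim, let $(t_0,x_0)\in K$. By openness, there is an admissible $\gamma$ from $(t_0,x_0/\psi_0)$ for some $\psi_0\in(0,1)$. Choose a smooth nonincreasing $\psi$, eventually zero, with $\psi(t_0)=\psi_0$, $\dot\psi(t_0)=0$ and $R|\dot\psi|<(1-\psi_0)r$. Then $x_{\psi\gamma}(t_0)=x_0$ and
$$x_{\psi\gamma}=\psi x_\gamma+(1-\psi)\Big(0,\frac{\dot\psi\gamma}{1-\psi}\Big)\in\Omega_t .$$
Hence $(t_0,x_0)\in K^0$. ∎

**Control Problem:** Let $S=K$ or $S=K^0$, and let $\mu:[0,\infty)\to(0,\infty)$ be continuous. Using only $\Omega,\chi,\omega,\mu$, find a smooth feedback $\tau(t,x)$ that makes $S$ invariant for every plant satisfying Assumption 1. When $S=K^0$, it should also achieve $\|x(t)\|\le\mu(t)$ for all large $t$.

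## 3. Proposed Control Solution

The set $S$ is first covered by tubes, each carrying a logarithmic BLF. These are merged into one function, whose velocity gradient gives the direction of the torque.

### 3.1 A library of tubes

A *radius* is a smooth $\rho:[0,\infty)\to(0,\infty)$ with $\sigma:=-\dot\rho>0$. For every positive continuous function $\delta$, there is a radius with
$$\rho\le\delta,\qquad\sigma\le\delta,\qquad \sigma^2\le\rho,\qquad|\dot\sigma|\le1. \tag{5}$$
To see this, reduce $\delta$ so that it is nonincreasing and at most one. Take a smooth $f$ with $0<f(t)\le\frac12\delta(t)\exp(-t)$, and put $r(t)=\int_t^\infty(s-t)f(s)\,ds$. Then $r$, $-\dot r$ and $\ddot r$ lie in $(0,\delta/2]$, so $\rho=r^2$ satisfies (5).

Given a starting time $a\in\mathbb R$, a smooth centre $\gamma$ and a radius $\rho$, define
$$A=\begin{bmatrix}\rho I&0\\-\sigma I&\sigma I\end{bmatrix},\qquad z=A^{-1}(x-x_\gamma).$$
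The associated *tube* is $\mathcal T=\{(t,x):t\ge0,\ t>a,\ \|z\|<1\}$. Note that $\|A\|\le2\max\{\rho,\sigma\}$.

Fix a core tube $\mathcal T_0$ with $a_0=-1$, $\gamma_0=0$ and a radius $\rho_0$ as in (5). Choose $\delta$ there so small that $\mathcal T_0\subset S$ and $\|x\|\le\min\{1,\mu(t)\}$ on $\mathcal T_0$.

A *library* is a finite or infinite sequence of tubes $\mathcal T_0,\mathcal T_1,\dots$ in $S$, with data $a_k,\gamma_k,\rho_k,\sigma_k,A_k$. It is *terminating* if each $\gamma_k$ eventually vanishes and each $\rho_k/\rho_0$ is a constant in $(0,1]$.

**Lemma 3.** *$S$ is the union of a library, which can be taken terminating when $S=K^0$.*

*Proof:* Take $(t_0,x_0)\in S$ and a motion $\gamma$ witnessing this, extended affinely to the left. For $a<t_0$ close to $t_0$, the graph of $x_\gamma$ over $J=[\max\{a,0\},\infty)$ lies in $\Omega$, and hence in $S$. As $S$ is open, there is a continuous $\delta>0$ such that $S_t$ contains the closed ball of radius $\delta(t)$ about $x_\gamma(t)$ for $t\in J$.

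If $S=K$, choose a radius with $\rho,\sigma\le\delta/4$ on $J$. By mollification and a partition of unity, a $C^1$ function and its derivative can be approximated by a smooth function and its derivative within any positive continuous tolerance. Choose such an approximation $\tilde\gamma$ with
$$\|x_{\tilde\gamma}-x_\gamma\|\le\delta/2\ \text{ on }J,\qquad \|A(t_0)^{-1}(x_0-x_{\tilde\gamma}(t_0))\|<1.$$
The tube given by $(a,\tilde\gamma,\rho)$ contains $(t_0,x_0)$ and lies in $S$.

If $S=K^0$, let $\gamma$ vanish after $T\ge t_0$. Take $\rho$ to be a small constant multiple of $\rho_0$, so that $\rho,\sigma\le\delta/4$ on $J\cap[0,T+1]$. Obtain $\tilde\gamma$ by mollification, so that it also vanishes after $T+1$. The preceding argument applies up to time $T+1$, and afterwards the tube lies in $\mathcal T_0$.

Tubes are open, so countably many of them cover $S$. ∎

### 3.2 The barrier Lyapunov function

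The convex conjugate of $-\log(1-\|z\|^2)$ is
$$Q(y)=R(y)-1-\log\frac{1+R(y)}2,\qquad R(y)=\sqrt{1+\|y\|^2}.$$
It is smooth, vanishes at $0$, increases with $\|y\|$ and has a positive definite Hessian. Moreover,
$$\nabla Q(y)=\frac y{1+R(y)},\qquad y^T\nabla Q(y)-Q(y)=\log\frac{1+R(y)}2. \tag{6}$$

Fix a library. For $\lambda=(\xi,\eta)\in\mathbb R^{2n}$, put $\ell_0(t,\lambda)=Q(A_0^T\lambda)$. This is the conjugate of the core barrier
$$V_0(t,x)=-\log(1-\|A_0^{-1}x\|^2).$$
For $k\ge1$, put $\ell_k=-\infty$ when $t\le a_k$, and otherwise
$$\ell_k(t,\lambda)=\lambda^Tx_{\gamma_k}+Q(A_k^T\lambda)-c_k-\frac1{t-a_k}. \tag{7}$$
To fix the constants $c_k$, choose times $T_k\ge k$, with $\gamma_k=0$ on $[T_k,\infty)$ if the library is terminating. By compactness, $c_k\ge k$ can be taken so large that
$$\ell_k(t,\lambda)\le-2\quad\text{whenever } t\le T_k\text{ and }\|A_0(t)^T\lambda\|\le k. \tag{8}$$

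Let $\varphi$ be smooth and convex, with $\varphi=0$ on $(-\infty,-1]$, $\varphi'>0$ on $(-1,\infty)$ and $\varphi(0)=1$. Define a smooth maximum $\Lambda$ of the $\ell_k$, and its conjugate $V$, by
$$\sum_k\varphi\big(\ell_k(t,\lambda)-\Lambda(t,\lambda)\big)=1,\qquad V(t,x)=\sup_\lambda\{\lambda^Tx-\Lambda(t,\lambda)\}. \tag{9}$$
Let $H\subset S$ be the open set whose section $H_t$ is the convex hull of $\bigcup_k(\mathcal T_k)_t$. For the library of Lemma 3, $H=S$.

**Lemma 4.** *$V$ is finite, nonnegative and smooth on $H$, and has the following properties.*

- **(V1)** *$\nabla_x^2V$ is positive definite.*
- **(V2)** *$\Sigma_j=\{(t,x)\in H:t\le j,\ V\le j\}$ is compact for every $j$.*
- **(V3)** *$\partial_tV+v^T\nabla_eV\le0$ wherever $\nabla_vV=0$.*
- **(V4)** *If the library is terminating, then for each $L\ge0$ there is $T(L)$ such that every point of $H$ with $t\ge T(L)$ and $V\le L$ lies in $\mathcal T_0$. At such points, $V=V_0$ and $\nabla_xV=\nabla_xV_0$.*

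*Proof: The function $\Lambda$.* By (8), on any compact set of $(t,\lambda)$, all but finitely many $\ell_k$ are at most $-2$. Hence $\ell^*=\max_k\ell_k\ge0$ is attained, and the sum in (9) is locally finite for $\Lambda>-1$. Its terms are smooth, because the $k$-th term vanishes locally near $t=a_k$.

As a function of $\Lambda$, the sum is at least one at $\ell^*$, zero at $\ell^*+1$, and has negative derivative wherever it is positive. So (9) defines a unique $\Lambda\ge\ell^*$, which is smooth by the implicit function theorem. Put
$$p_k=\frac{\varphi'(\ell_k-\Lambda)}{\sum_i\varphi'(\ell_i-\Lambda)}.$$
These weights are nonnegative and sum to one, and $p_k>0$ implies $\Lambda<\ell_k+1$. Sums below run over the indices with $p_k>0$. Differentiating (9) once and twice, and using $\varphi''\ge0$, gives
$$\partial_t\Lambda=\sum p_k\partial_t\ell_k,\qquad\nabla_\lambda\Lambda=\sum p_k\nabla_\lambda\ell_k,\qquad\nabla_\lambda^2\Lambda\ge\sum p_k\nabla_\lambda^2\ell_k>0. \tag{10}$$

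*Smoothness and (V1).* By (6), $\nabla_\lambda\ell_k\in(\mathcal T_k)_t$, so $\nabla_\lambda\Lambda\in H_t$. Conversely, $\Lambda\ge\ell_k$ shows that $V$ is finite on each tube. Being convex, $V(t,\cdot)$ is finite and locally bounded on $H_t$. If $V(t,\cdot)\le c$ on the closed $\epsilon$-ball about $x$, then
$$\Lambda(t,\lambda)-\lambda^Tx\ge\epsilon\|\lambda\|-c.$$
The supremum in (9) is therefore attained, at the unique $\lambda=\lambda(t,x)$ with $\nabla_\lambda\Lambda=x$. This maximizer is smooth by (10) and the implicit function theorem. Hence $V$ is smooth, with
$$\nabla_xV=\lambda,\qquad\partial_tV=-\partial_t\Lambda,\qquad\nabla_x^2V=(\nabla_\lambda^2\Lambda)^{-1}. \tag{11}$$
At $\lambda=0$ we have $\ell_0=0$ and $\ell_k\le-1$ for $k\ge1$, so $\Lambda=0$ and $\nabla_\lambda\Lambda=0$ there. Thus $V\ge0$ and $V(t,0)=0$.

*(V2).* At $x=\nabla_\lambda\Lambda(t,\lambda)$, and with $c_0=0$, (6) and (10) give
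$$V=\sum p_k(\lambda^T\nabla_\lambda\ell_k-\Lambda)\ge\sum p_k\Big(c_k+\log\frac{1+R(A_k^T\lambda)}2\Big)-1.$$
If $V\le j$, some bracket is at most $j+1$. For that index, $k\le j+1$ and $\|A_k^T\lambda\|\le2\exp(j+1)$. These finitely many matrices $A_k$ have bounded inverses on $[0,j]$. Hence the closed set
$$\{(t,\lambda):t\le j,\ \lambda^T\nabla_\lambda\Lambda-\Lambda\le j\}$$
is bounded. Its image under the continuous map $(t,\lambda)\mapsto(t,\nabla_\lambda\Lambda)$ is $\Sigma_j$.

*(V3).* Here $\eta=0$, so $A_k^T\lambda=(\rho_k\xi,0)$ and $\nabla Q(A_k^T\lambda)=(u_k,0)$ for some $u_k\in\mathbb R^n$. Consequently,
$$\nabla_\eta\ell_k=\dot\gamma_k-\sigma_ku_k,\qquad\partial_t\ell_k\ge\xi^T\dot\gamma_k+\dot\rho_k\,\xi^Tu_k=\xi^T\nabla_\eta\ell_k,$$
where the inequality drops the term $(t-a_k)^{-2}$. Averaging with the weights $p_k$ gives $\partial_t\Lambda\ge\xi^Tv$. By (11), this is (V3).

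*(V4).* Put $N=2\exp(L+1)$, and let $T(L)$ exceed all $T_k$ with $k\le N$. Suppose that $t\ge T(L)$ and $V_0(t,x)\le L+1$. Then $\lambda=\nabla_xV_0$ satisfies $\|A_0^T\lambda\|\le2\exp(V_0)\le N$.

For this $\lambda$, every $k\ge1$ satisfies $\ell_k\le\ell_0-1$. If $t\ge T_k$, this follows from $x_{\gamma_k}=0$, $A_k=(\rho_k/\rho_0)A_0$ and $c_k\ge1$. If $t<T_k$, then $k>N$ and (8) applies. Hence $\Lambda=\ell_0$ and $\nabla_\lambda\Lambda=\nabla_\lambda\ell_0=x$.

It follows that $V=V_0$ and $\nabla_xV=\nabla_xV_0$ on the ellipsoid $\{V_0(t,\cdot)\le L+1\}$. Outside this ellipsoid, convexity and $V(t,0)=0$ give $V\ge L+1$. ∎

### 3.3 The control law

By (V1) and (V2), $V(t,e,\cdot)$ has a unique minimizer. It is the only zero of $\nabla_vV(t,e,\cdot)$ and is smooth in $(t,e)$. Hence
$$U(t,e)=\min_vV(t,e,v)$$
is smooth. Where $V=U$, the two functions have the same $t$- and $e$-derivatives, so (V3) gives $\partial_tU+v^T\nabla_eU\le0$ there.

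For each integer $j\ge2$, put $N_j=j\max_{\Sigma_j}\chi$. Compactness of $\Sigma_j$ permits the following choices, in this order.

1. Choose $\delta_j\in(0,2^{-j-2}]$ such that $\partial_tU+v^T\nabla_eU\le2^{-j-1}$ on $\Sigma_j\cap\{V-U\le2\delta_j\}$.
2. Choose $g_j>0$ such that $\|\nabla_vV\|\ge g_j$ on $\Sigma_j\cap\{V-U\ge\delta_j/2\}$.
3. Choose $\epsilon_j>0$ such that, for $(t,e,v)\in\Sigma_j$ and $\|\tilde v-v\|\le\epsilon_j$, the point $(t,e,\tilde v)$ lies in $H$. Require also that replacing $v$ by $\tilde v$ changes $V$ by at most $\delta_j/2$ and $\nabla_vV$ by at most $g_j/(2N_j^2)$.
4. Choose $h_j\in(0,1]$ with $N_j\omega(h_j)\le\epsilon_j$.
5. Choose an upper bound $E_j$ for $|\partial_tV|+\|v\|\|\nabla_eV\|+(\epsilon_j/h_j)\|\nabla_vV\|$ over the points in item 3, with the derivatives evaluated at $(t,e,\tilde v)$. Put $\kappa_j=2N_jE_j/g_j^2$.

Let $\Gamma:[0,\infty)\to[1,\infty)$ be smooth and nondecreasing, with $\Gamma(j-2)\ge\kappa_j$ for all $j\ge2$. By (5), there is a radius $\nu$ with $\nu(t)\le\sigma_0(t)^2/\Gamma(t)$ and $|\dot\nu(t)|\le\exp(-t)$. The control law is
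$$\tau=-\kappa(t,x)\nabla_vV(t,x),\qquad\kappa(t,x)=\frac{\sigma_0(t)^2}{\nu(t)}\,\Gamma\big(V(t,x)\big). \tag{12}$$
It is smooth on $H$, contains no plant data, and satisfies $\kappa\ge\Gamma(\max\{t,V\})$.

## 4. Closed-Loop Stability Analysis

**Theorem 1.** *Let Assumption 2 hold, let $S=K$ or $S=K^0$, and build the smooth feedback (12) on $S$ from the library of Lemma 3. For every plant (1) satisfying Assumption 1 and every $(t_0,x_0)\in S$, each maximal closed-loop solution has the following properties.*

*(i) It exists for all $t\ge t_0$, remains in $S\subset\Omega$, and satisfies*
$$V(t,x(t))\le L:=\max\{V(t_0,x_0),\theta\}+1. \tag{13}$$

*(ii) If $S=K^0$, then $\|x(t)\|\le\mu(t)$ for all $t\ge\max\{t_0,T(L)\}$. The time $T(L)$ depends on the plant and the initial data only through $L$.*

*(iii) If $S=K^0$, Properties 1–2 hold and $d$ is bounded, then $\tau$ is bounded on $[t_0,\infty)$.*

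*Proof:* Write $V(t)=V(t,x(t))$, and let $[t_0,t_f)$ be the interval of existence. The velocity may be nowhere differentiable, so $V(t)$ cannot be differentiated directly.

*Step 1: an estimate over short intervals.* Let $j\ge\max\{\theta,2\}$ be an integer, and let $0<t_2-t_1\le1$. Suppose that the solution lies in $\Sigma_j$ and that $\kappa\ge\kappa_j$ throughout $[t_1,t_2]$. We claim that
$$V(t_2)\le V(t_1)+2^{-j}. \tag{14}$$

Put $w(t)=v(t)-\int_{t_1}^tB\tau\,dr$ on $[t_1,t_2]$, and extend $w$ as a constant after $t_2$. Define
$$\bar w(t)=\frac1{h_j}\int_t^{t+h_j}w\,dr,\qquad\tilde v=v-w+\bar w.$$
By (3) and item 4, $\|\tilde v-v\|\le\epsilon_j$ and $\|\dot{\bar w}\|\le\epsilon_j/h_j$. Moreover, $\tilde v$ is Lipschitz, with $\dot{\tilde v}=B\tau+\dot{\bar w}$. Consider the Lipschitz function
$$Y=\max\{Y_1,Y_2\},\qquad Y_1=V(t,e,\tilde v),\qquad Y_2=U(t,e)+\delta_j.$$
By item 3 and $U\le V$,
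$$V(t)-\delta_j/2\le Y(t)\le V(t)+\delta_j. \tag{15}$$
Take a time at which $Y$, $Y_1$ and $Y_2$ are differentiable.

If $Y_1\le Y_2$, then $\dot Y=\dot Y_2$ and $V-U\le2\delta_j$. Item 1 gives $\dot Y\le2^{-j-1}$.

If $Y_1>Y_2$, then $V-U\ge\delta_j/2$, so $\eta=\nabla_vV(t,e,v)$ satisfies $\|\eta\|\ge g_j$. With $\tilde\eta=\nabla_vV(t,e,\tilde v)$, (2) and item 3 give
$$\tilde\eta^TB\eta\ge\frac{\|\eta\|^2}{N_j}-N_j\|\eta\|\frac{g_j}{2N_j^2}\ge\frac{g_j^2}{2N_j}.$$
By item 5, $\dot Y=\dot Y_1\le E_j-\kappa\,\tilde\eta^TB\eta\le0$.

Thus $Y(t_2)\le Y(t_1)+2^{-j-1}$. Together with (15) and $3\delta_j/2\le2^{-j-1}$, this proves (14).

*Step 2: invariance.* Let $a\in[t_0,t_f)$ and $l\ge\max\{V(a),\theta\}$, and put $j=\lfloor\max\{a,l\}\rfloor+2$. We claim that $V\le l+2^{-j}$ on $[a,a+1]\cap[t_0,t_f)$.

Otherwise, continuity gives $t_1<t_2$ in this interval with $V(t_1)=l$, $V(t_2)>l+2^{-j}$, and $l\le V\le l+1$ on $[t_1,t_2]$. On $[t_1,t_2]$, the solution lies in $\Sigma_j$ and
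$$\kappa\ge\Gamma(\max\{a,l\})\ge\Gamma(j-2)\ge\kappa_j .$$
This contradicts (14).

Apply the claim successively at $a=t_0,t_0+1,\dots$, starting from $l=\max\{V(t_0),\theta\}$. The increments of $l$ are at most $2^{-a-1}$ and sum to at most one. This proves (13) on $[t_0,t_f)$. If $t_f$ were finite, (V2) would confine the solution to a compact subset of $S$, contradicting maximality. Hence (i) holds.

*Step 3: convergence.* If $S=K^0$, the library is terminating. By (13) and (V4), the solution lies in $\mathcal T_0$ for $t\ge\max\{t_0,T(L)\}$. This gives (ii).

*Step 4: bounded torque.* For these times, put $s=v+(\sigma_0/\rho_0)e$. By (V4), $\nabla_vV=2\exp(V)s/\sigma_0^2$. Therefore
$$\tau=-2\Gamma(V)\exp(V)\,\frac s\nu,\qquad 1\le\Gamma(V)\exp(V)\le\Gamma(L)\exp(L). \tag{16}$$
In $\mathcal T_0$ we have $\|e\|<\rho_0$ and $\|v\|<2\sigma_0$. By (5),
$$\Big\|\frac d{dt}\Big(\frac{\sigma_0}{\rho_0}e\Big)\Big\|\le\frac{3\sigma_0^2}{\rho_0}+|\dot\sigma_0|\le4.$$
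Since $\|x\|\le1$, the hypotheses of (iii) give $\dot s=B\tau+f$ almost everywhere, with $\|f\|\le c$ for some constant $c$. Put $y=\|s\|/\nu$. Almost everywhere on $\{y>0\}$,
$$\nu\dot y\le-2y/\overline m+c+\exp(-t)\,y.$$
For $t\ge T'=\max\{t_0,T(L),\log\overline m\}$, the right-hand side is at most $c-y/\overline m$. Thus $y\le\max\{y(T'),\overline mc\}$ on $[T',\infty)$, and (16) bounds $\tau$ there. On $[t_0,T']$, the torque is continuous and hence bounded. ∎

**Remark 2 (Impacts).** If $(t,e,v)\in S$ and $(t,e,v')\in\Omega$, then $(t,e,v')\in S$. Indeed, the velocity can be moved along the segment from $v'$ to $v$ in a short time, and $\Omega$ and $S$ are open. So after any velocity jump that does not itself violate the constraint, Theorem 1 applies again with the same feedback.

**Remark 3 (Implementation).** The proof applies to any library, with $H$ in place of $S$; parts (ii) and (iii) require a terminating one. Every compact subset of $S$ can therefore be covered using finitely many tubes. Evaluating (12) requires one strictly convex minimization in $2n$ variables. The gains $\kappa_j$ come from compactness and may be very large. No claim is made about saturation, sampling or sensor noise.

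## 5. Examples and Analysis

### 5.1 Box constraints

For the constraints $|e_i|<b_i(t)$ of Sankaranarayanan et al. (2023), the velocity is free, so $K^0=K=\Omega$. Under their plant assumptions, Lemma 1 and Theorem 1 give constraint satisfaction, bounded torque and convergence at any prescribed asymptotic rate, all with a smooth feedback. Velocity bounds lead to the following exact condition.

**Corollary 1.** *Let $\Omega=\{|e_i|<b_i(t),\ |v_i|<\beta_i(t),\ i=1,\dots,n\}$, where $b_i,\beta_i$ are continuous, bounded and bounded away from zero. Then $K^0=K$, and $(t,e,v)\in K$ if and only if, for all $i$,*
$$|v_i|<\beta_i(t),\qquad|e_i|<\min_{s\ge t}\Big\{b_i(s)+\int_t^s\beta_i\,dr\Big\}. \tag{17}$$
*Thus Theorem 1, with $S=K^0$, applies on the set (17), and no controller enforces the constraints from outside it.*

*Proof:* Lemma 2 gives $K^0=K$. The minimum in (17) is attained because the integral diverges. Necessity follows by integrating the velocity bound up to a minimizing time.

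Conversely, assume (17) and let $e_i$ move to zero at speed $c\beta_i$ and then stop. For $c<1$ close to one, this path stays inside the position bound with a positive margin. Interpolate the velocity over a short initial interval to match $v_i$, and slow down continuously just before reaching zero. The resulting motion is $C^1$ and admissible. ∎

For example, take $b(t)=9\exp(-t)+1$ and $\beta=1$. At $t=0$, (17) requires $|e|<2+\log9\approx4.2$, although $b(0)=10$. Here $\beta>-\dot b$ fails initially, so the compatibility condition of Hackl et al. (2013) does not hold.

### 5.2 Sharpness

The domain in Theorem 1(i) is maximal by the definition of $K$. The domain in (ii) is maximal whenever $\mu$ is so small that $\{\|x\|\le\mu(t)\}\subset K^0$, since an admissible motion that enters $K^0$ starts in $K^0$.

The next result concerns the assumptions. To include adaptive laws, it allows controllers $\tau=\Phi(t,x,\zeta)$, $\dot\zeta=Z(t,x,\zeta)$, with $\zeta\in\mathbb R^m$ and a fixed initial value $\zeta_0$.

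**Proposition 1.** *Consider the known scalar plant $\ddot e=\tau-d$.*

*(a) There is an open $\Omega$, with sections star-shaped about $0$, for which no locally Lipschitz controller on $S$ keeps all solutions starting in $S$ inside $S$ for all future times. This holds for both $S=K$ and $S=K^0$, even with $d=0$.*

*(b) Let $\Omega=\{|e|<2,\ |v|<1\}$. For every continuous controller on $\Omega$, there are a disturbance with $\|d\|_{L^1}\le2$ and a solution from $x(0)=0$ along which $v\to1$ in finite time.*

*Proof:* (a) Take
$$\Omega=\{|e|<3,\ |v|<1\}\setminus O,\qquad O=\{1\le t\le2,\ 10|v|\le e-1\}.$$
The sections of $O$ omit $0$ and are closed under multiplication by factors at least one. So those of $\Omega$ are star-shaped. The sets $K$ and $K^0$ are open, as that part of Lemma 2 does not use convexity.

Inside the box, $O$ contains only points with $e\ge1$ and $|v|<1/5$. Hence $(t_0,2,v_0)\in K^0$ for $t_0<1$ and $|v_0|\le1/2$: change the velocity quickly to $-1/2$, hold it until $e<1$, and then come to rest at zero. Likewise $(1,2,-1/2)\in K^0$. Also $(1,2,1/2)\in K^0$: hold the velocity until $t=2.2$, and then return to zero.

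Suppose a controller as in (a) exists. It is bounded near $(1,2,\pm1/2,\zeta_0)$. So for $t_0<1$ close to one, the solutions from $(t_0,2,\pm1/2)$ have velocities of opposite signs at $t=1$. By continuous dependence, some $|v_0|<1/2$ gives $v(1)=0$. For this solution $e(1)\ge2-(1-t_0)\ge1$, so it meets $O$, a contradiction.

(b) For $i\ge0$, let $R_i$ bound $1+|\Phi|+\|Z\|$ on the compact set
$$\{0\le t\le1,\ |e|\le1,\ 0\le v\le1-2^{-i-1},\ \|\zeta-\zeta_0\|\le1\}.$$
Let $v$ rise linearly from $1-2^{-i}$ to $1-2^{-i-1}$ over consecutive intervals of length $2^{-i-2}/R_i$, and put $e(t)=\int_0^tv\,dr$. The total duration $t^*$ is at most $1/2$. Along this path, $\zeta$ exists on $[0,t^*)$, stays within $1/2$ of $\zeta_0$, and $\int_0^{t^*}|\tau|\,dt\le1/2$. Set $d=\tau-\dot v$ on $[0,t^*)$ and $d=0$ afterwards. Then $\|d\|_{L^1}\le3/2$, and the path is a closed-loop solution. ∎

## 6. Conclusions

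For fully actuated EL systems with unlimited torque and uncertainty as in Assumption 1, not knowing the model does not reduce the set of initial states from which an open convex time-varying constraint around the desired trajectory can be enforced. One smooth memoryless feedback covers the whole viability kernel, including under white-noise forcing. On the capture set, the design gives any prescribed asymptotic rate, with bounded torque for standard manipulators and bounded disturbances. Neither convexity nor a preassigned modulus of continuity can simply be dropped. The results are analytical; moderate gains and numerical validation remain to be addressed.

## References

Aubin, J.-P. (1991). *Viability Theory*. Birkhäuser.

Bechlioulis, C.P. and Rovithakis, G.A. (2014). A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. *Automatica*, 50(4), 1217–1226.

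Berger, T., Ilchmann, A., and Ryan, E.P. (2021). Funnel control of nonlinear systems. *Mathematics of Control, Signals, and Systems*, 33, 151–194.

Di Nunno, G., Mishura, Y., and Yurchenko-Tytarenko, A. (2023). Sandwiched SDEs with unbounded drift driven by Hölder noises. *Advances in Applied Probability*, 55(3), 927–964.

Goebel, R., Teel, A.R., Hu, T., and Lin, Z. (2006). Conjugate convex Lyapunov functions for dual linear differential inclusions. *IEEE Transactions on Automatic Control*, 51(4), 661–666.

Gupta, S., Yadav, R.D., Mishra, S., Sharma, A., Ganguly, S., Pan, W., Roy, S., and Baldi, S. (2026). Adaptive artificial time-delay control with barrier Lyapunov constraints for Euler-Lagrange robots. arXiv:2605.31405.

Hackl, C.M., Hopfe, N., Ilchmann, A., Mueller, M., and Trenn, S. (2013). Funnel control for systems with relative degree two. *SIAM Journal on Control and Optimization*, 51(2), 965–995.

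Hu, T. and Lin, Z. (2003). Composite quadratic Lyapunov functions for constrained control systems. *IEEE Transactions on Automatic Control*, 48(3), 440–450.

Ilchmann, A., Ryan, E.P., and Sangwin, C.J. (2002). Tracking with prescribed transient behaviour. *ESAIM: Control, Optimisation and Calculus of Variations*, 7, 471–493.

Lanza, L., Köhler, J., Dennstädt, D., Berger, T., and Worthmann, K. (2026). A model-free approach to control barrier functions for higher-order systems. arXiv:2606.04790.

Lee, J.G. and Trenn, S. (2019). Asymptotic tracking via funnel control. In *IEEE Conference on Decision and Control*.

Liu, J. and Fitzsimmons, M. (2025). Computing control Lyapunov-barrier functions: softmax relaxation and smooth patching with formal guarantees. arXiv:2510.02223.

Mehdifar, F., Lindemann, L., Bechlioulis, C.P., and Dimarogonas, D.V. (2024). Low-complexity control for a class of uncertain MIMO nonlinear systems under generalized time-varying output constraints. arXiv:2401.03997.

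Quartz, T., Fitzsimmons, M., and Liu, J. (2025). A converse control Lyapunov theorem for joint safety and stability. arXiv:2509.12182.

Rosolia, U. and Borrelli, F. (2017). Learning model predictive control for iterative tasks: a computationally efficient approach for linear system. *IFAC-PapersOnLine*, 50(1), 3142–3147.

Sankaranarayanan, V.N., Satpute, S., Roy, S., and Nikolakopoulos, G. (2023). Adaptive control of Euler-Lagrange systems under time-varying state constraints without a priori bounded uncertainty. arXiv:2311.00067.

Tee, K.P., Ge, S.S., and Tay, E.H. (2009). Barrier Lyapunov functions for the control of output-constrained nonlinear systems. *Automatica*, 45(4), 918–927.
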